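# Convergence Filters Find the Dissipativity Threshold: A Local Long-Horizon Law for Economic MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines the weight that a convergence filter places on the stabilizing cost in Economic Model Predictive Control (EMPC), together with the resulting speed and profit. Two filters of He, Xiong, Li and Du are analyzed near an interior steady state, with a long constant horizon $N$ and a parameter $\kappa\in(0,1)$. The plant is smooth with a controllable linearization, and the terminal weight is sufficiently large. The economic cost has zero gradient at the steady state and one nondegenerate most profitable frequency. Under these conditions, the filter's multiplier settles within $O(N^{-2})$ of the smallest weight that makes the linearized problem dissipative. It lies below this weight for $\kappa<2/3$ and above it for $\kappa>2/3$. The filter and the squared state decay at the rate $(r(\kappa)+o(1))/N$, where the explicit function $r$ depends on neither the plant nor the costs. After a transient, the closed loop is also the most profitable trajectory for its accumulated stabilizing cost, up to a relative error $o(N^{-2})$.

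## 1 INTRODUCTION

Economic Model Predictive Control (EMPC) optimizes an operating cost directly. When the plant is not dissipative with respect to this cost, oscillation can be more profitable than any steady state, and convergence has to be enforced at some economic expense.

One group of methods adds a stabilizing cost with a fixed weight [2], [3]. The weight must restore dissipativity, but an excessive value sacrifices profit. A second group constrains the stabilizing cost instead [4], [5]. Zavala [4] observed that the Lagrange multiplier of such a constraint acts as a weight adapted online. The convergence filters of He et al. [1] belong to this group. They need no terminal constraint, and the third of them is a descent constraint of the kind used in [5].

The available guarantees for these constraints are one-sided. In [1], the time needed to approach the steady state and the average cost are bounded from above. Eichfelder et al. [6] bound non-averaged costs from above after imposing a descent constraint on every objective. To our knowledge, no earlier result identifies the weight that the constraint actually selects, the exact convergence rate, or the share of the available profit that is collected.

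This note answers these questions for the second and third filters of [1], for long horizons and small filter values. The controller finds the dissipativity threshold without being told it, converges at a plant-independent rate, and is efficient to second order in $1/N$ (Theorems 1 and 2). We assume smooth data, a controllable linearization, an interior steady state, a gradient-corrected cost [7], a large terminal weight, and a nondegenerate peak in the frequency test of periodic control [8]. The proof combines classical tools, namely spectral factorization [9], trust-region duality [10] and averaging [11], to reduce the closed loop to one scalar differential equation.

***Notation:*** For symmetric, possibly indefinite $X$, write $|x|_X^2=x^TXx$. Quadratic forms are extended to complex vectors as Hermitian forms. The letter $C$ denotes positive constants that may change between lines. They may depend on the data and on $\kappa$, but not on $N$, the time or the trajectory.

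## 2 PROBLEM DESCRIPTION

Consider the system
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbf X\subset R^n,\quad u_k\in\mathbf U\subset R^m,\tag{1}$$
with $\mathbf X,\mathbf U$ compact. The optimal steady state of the economic cost $L_e$ is the origin. At time $k$, the controller of [1] solves the following Finite Horizon Optimal Control Problem (FHOCP) over predictions that start at $x_k$ and obey (1):
$$\min_{\mathbf u}\ J_e(x_k,\mathbf u)=\sum_{i=0}^{N-1}L_e(x_{i|k},u_{i|k})\tag{2a}$$
$$\text{s.t.}\quad J_a(x_k,\mathbf u)=\sum_{i=0}^{N-1}L_a(x_{i|k},u_{i|k})+\lambda V(x_{N|k})\le\Pi_k,\tag{2b}$$
where $\lambda\ge1$. Let $\mathbf u_k^*$ be any global minimizer, and let $x_{i|k}$ henceforth denote its prediction. Its first element $u_k$ is applied. Dropping that element and appending a local control $K(x_{N|k})$ gives $\bar{\mathbf u}_{k+1}$. For a fixed $\kappa\in(0,1)$, the second and third filters of [1] are
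$$\Pi_{k+1}=(1-\kappa)J_a(x_k,\mathbf u_k^*)+\kappa J_a(x_{k+1},\bar{\mathbf u}_{k+1}),\tag{3a}$$
$$\Pi_{k+1}=J_a(x_k,\mathbf u_k^*)-\kappa L_a(x_k,u_k).\tag{3b}$$
A *closed loop* is any sequence generated in this way from a feasible pair $(x_0,\Pi_0)$ with $\Pi_0>0$. Either rule may be used at each step. The multiplier of (2b) is denoted by $\mu_k$.

**Assumption 1.**

(a) The origin is interior to $\mathbf X\times\mathbf U$, the functions $f,L_e,L_a,V$ are $C^2$ near it, and the linearization $(A,B)$ is controllable.

(b) $L_a$ and $V$ vanish at the origin and are bounded below by positive definite quadratic forms. The law $K$ is differentiable at $0$, with $K(0)=0$. On a set $\mathbf X_f=\{V\le\alpha\}\subseteq\mathbf X$, $\alpha>0$, it satisfies $K(x)\in\mathbf U$ and
$$V(f(x,K(x)))-V(x)\le-L_a(x,K(x)).\tag{4}$$

(c) $L_e(0,0)=0$ and $\nabla L_e(0,0)=0$.

Condition (c) can be arranged by subtracting a constant and adding $\zeta^T(f(x,u)-x)$ to $L_e$, where $\zeta$ is the multiplier of the steady-state problem. This is the gradient correction of [7]. It changes the controller, but alters accumulated costs only by a boundary term.

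Once $\Pi_k\le\lambda\alpha$, the prediction ends in $\mathbf X_f$, the sequence $\bar{\mathbf u}_{k+1}$ is feasible, and $\Pi_{k+1}\le\Pi_k$. The closed loop is then the first mode of the algorithm in [1] with a constant horizon. That algorithm switches to $K$ at a user-chosen level $V(x)\le\psi$. We follow the first mode indefinitely.

Let $\ell_e,\ell_a,|x|_{V_0}^2$ be the quadratic Taylor terms of $L_e,L_a,V$. Let $K_0$ be the Jacobian of $K$ at $0$, and put $A_K=A+BK_0$.

**Definition 1.** Let $\mathcal N(\omega)=\{(x,u)\in\mathbb C^{n+m}:e^{\mathrm i\omega}x=Ax+Bu\}$. The *yield* at frequency $\omega$ and the *critical weight* are
$$Y(\omega)=\max_{\mathcal N(\omega)\setminus\{0\}}\frac{-\ell_e}{\ell_a},\qquad\mu^*=\max_\omega Y(\omega).\tag{5}$$

A quadratic storage function for $\ell_e+\mu\ell_a$ makes this form nonnegative on every $\mathcal N(\omega)$, so it requires $\mu\ge\mu^*$. Lemma 2 provides one for $\mu=\mu^*$. Thus $\mu^*$ is the dissipativity threshold of the linearized problem.

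**Assumption 2.** We have $\mu^*>0$. Modulo $2\pi$, it is attained only at $\pm\theta$, with $\theta\in[0,\pi]$. The maximizers in $\mathcal N(\theta)$ span one complex line, and
$$Y(\omega)=\mu^*-c(\omega-\theta)^2+o((\omega-\theta)^2),\qquad c>0.\tag{6}$$

**Assumption 3.** The terminal weight $\lambda$ is large enough that
$$\ell_e(x,K_0x)<\mu^*(\lambda-1)\ell_a(x,K_0x),\qquad\forall x\ne0.\tag{7}$$

The results involve the functions
$$\phi_\nu(\sigma)=\sqrt\sigma\coth(\nu\sqrt\sigma),\qquad\sigma>-\pi^2/\nu^2,\tag{8}$$
continued analytically to $\sigma\le0$. We put $\phi=\phi_1$, and $\phi_\infty(\sigma)=\sqrt\sigma$ for $\sigma>0$. Primes denote derivatives in $\sigma$.

**Lemma 1.** The function $\phi_\nu'$ decreases strictly from $+\infty$ to $0$, and $(\phi^2)'$ increases strictly from $-\infty$ to $1$. Hence
$$(\phi^2)'(\sigma_\kappa)=\kappa,\qquad r(\kappa)=2\phi(\sigma_\kappa)\tag{9}$$
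define increasing functions of $\kappa$, with $r>0$, $\sigma_{2/3}=0$ and $r(2/3)=2$.

**Proof.** The classical expansions of $\coth$ and $\sinh$ give
$$\phi'(\sigma)=\sum_{j\ge1}\frac{2j^2\pi^2}{(\sigma+j^2\pi^2)^2},\qquad\phi(\sigma)^2-\sigma=\prod_{j\ge1}\Big(1+\frac{\sigma}{j^2\pi^2}\Big)^{-2}.$$
The first claim follows from $\phi_\nu'(\sigma)=\nu\phi'(\nu^2\sigma)$, and is immediate for $\nu=\infty$. The product is strictly log-convex and decreases from $+\infty$ to $0$, which gives the second claim. Finally, $r=\kappa/\phi'(\sigma_\kappa)$, $\phi(0)=1$ and $\phi'(0)=1/3$. $\square$

## 3 LINEAR-QUADRATIC MODEL OF THE FILTERS

This section treats the *model*, in which $f,K,L_e,L_a,V$ are replaced by their leading Taylor terms and the sets $\mathbf X,\mathbf U$ are dropped. Its closed loops are invariant under $(x,\Pi)\mapsto(tx,t^2\Pi)$. Assumptions 1–3 hold throughout. We use two published results.

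* **Frequency theorem [9].** Let $(A,B)$ be controllable and let a real quadratic form $\ell$ be positive definite on every $\mathcal N(\omega)$. Then $\ell(x,u)=|W_xx+W_uu|^2+|x|_P^2-|Ax+Bu|_P^2$ for real matrices with $W_u$ invertible and $A-BW_u^{-1}W_x$ Schur stable.
* **Trust-region theorem [10].** Let $J_e,J_a$ be quadratic functions, with $J_a$ strictly convex and $\min J_a<\Pi$. Every minimizer of $J_e$ on $\{J_a\le\Pi\}$ minimizes $J_e+\mu J_a$ without constraints, for some $\mu\ge0$ with $\mu(J_a-\Pi)=0$.

### 3.1 Normal Form and FHOCP

**Lemma 2.** There are a symmetric matrix $P$, an input $w=W_xx+W_uu$ with $W_u$ invertible, and coordinates $x=(y,s)\in R^q\times R^{n-q}$ such that
$$\ell_e+\mu^*\ell_a=|w|^2+|x|_P^2-|x^+|_P^2,\tag{10a}$$
$$x^+=Fx+Gw,\qquad F=\operatorname{diag}(\Omega,S),\qquad\|S\|<1.\tag{10b}$$
Here $\Omega$ is the planar rotation by $\theta$ if $0<\theta<\pi$, and the scalar $e^{\mathrm i\theta}$ otherwise.

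Put $E=\operatorname{diag}(I_q,0)$, $\langle X\rangle=\operatorname{tr}(EX)/q$ and $\Gamma=F^TEGG^TEF$. Let $Q$ be the matrix of $\ell_a$ at $w=0$. The coordinates can be chosen so that $\langle Q\rangle=1$ and $\langle\Gamma\rangle=1/c$. Moreover, every symmetric $X$ admits a symmetric $\tilde X$ with
$$X=\langle X\rangle E+\tilde X-F^T\tilde XF.\tag{11}$$

**Proof. Part 1.** Apply the frequency theorem to $\ell_e+\mu\ell_a$ and let $\mu\downarrow\mu^*$. Summing the identity over $n$-step trajectories from $x$ to $0$ and from $0$ to $x$ bounds $P$ from above and below. Then $W_x,W_u$ are bounded too, and a subsequential limit satisfies (10a).

Before the limit, the polynomial
$$d(z)=\det\begin{pmatrix}zI-A&-B\\W_x&W_u\end{pmatrix}=\det W_u\,\det(zI-A+BW_u^{-1}W_x)$$
satisfies $|d|\le2^n|\det W_u|$ on the unit circle. In the limit, $\ell_e+\mu^*\ell_a=|w|^2$ on $\mathcal N(\omega)$, so $d(e^{\mathrm i\omega})\ne0$ for $\omega\ne\pm\theta$. Hence the limit $W_u$ is invertible, and $F=A-BW_u^{-1}W_x$ has its spectrum in the closed unit disk.

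**Part 2.** Eigenvectors of $F$ with unimodular eigenvalues correspond to vectors attaining $\mu^*$ in (5). These eigenvalues are therefore $e^{\pm\mathrm i\theta}$, and they are geometrically simple. For $\omega\ne\pm\theta$,
$$\frac1{\mu^*-Y(\omega)}=\max_{|w|=1}\ell_a,\qquad\text{evaluated at }x=(e^{\mathrm i\omega}I-F)^{-1}Gw.$$
By (6), the pole of $(zI-F)^{-1}G$ at $e^{\mathrm i\theta}$ is simple. Since $(F,G)$ is controllable, the eigenvalue is algebraically simple. This gives (10b).

Let $\xi$ be a corresponding unit eigenvector. The residue is $\xi\xi^*G$, and $\xi^*X\xi=\langle X\rangle$ for real symmetric $X$. Comparing leading terms gives $1/c=\langle Q\rangle\langle GG^T\rangle=\langle Q\rangle\langle\Gamma\rangle$. Rescaling $y$ makes $\langle Q\rangle=1$.

Finally, the map $X\mapsto X-F^TXF$ on symmetric matrices has kernel $\operatorname{span}\{E\}$. Its range lies in the hyperplane $\langle X\rangle=0$ and hence equals it. This proves (11). $\square$

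Dividing $L_e$ by $c$ leaves the closed loop unchanged and divides $\mu^*,\mu_k,P$ by $c$. **In the remaining lemmas and in all proofs we take $c=1$.**

With $P_f=\mu^*\lambda V_0-P$, identity (10a) gives, for every input sequence,
$$J_d:=J_e+\mu^*J_a-|x_k|_P^2=\sum_{i=0}^{N-1}|w_{i|k}|^2+|x_{N|k}|_{P_f}^2.\tag{12}$$
Appending one step of $K_0$ to a prediction that ends at $x$ does not increase $J_a$. By (4) and (7), it changes $J_d$ by
$$|w|^2+|A_Kx|_{P_f}^2-|x|_{P_f}^2\le\ell_e(x,K_0x)-\mu^*(\lambda-1)\ell_a(x,K_0x)\le-\gamma|x|^2\tag{13}$$
for some $\gamma>0$. Since $A_K$ is Schur stable by (4), it follows that $P_f\succeq\gamma I$.

Along a closed loop, define
$$\varepsilon_k=\mu_k-\mu^*,\quad a_k=\ell_a(x_k,u_k),\quad D_k=J_d(x_k,\mathbf u_k^*),\quad T_k=\Pi_k/|x_k|^2\in(0,\infty].$$
Let $e_k$ be the decrease of $J_a$ caused by the appended step. Then $0\le e_k\le C|x_{N|k}|^2$ and $|w_k|^2+\gamma|x_{N|k}|^2\le D_k\le C\Pi_k$.

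**Lemma 3.** For large $N$, constraint (2b) is always active, and it is strictly feasible for $k\ge1$. Discarding the first step if necessary, assume strict feasibility for all $k$. Then $\mathbf u_k^*$ minimizes $J_d+\varepsilon_kJ_a$, and
$$\kappa a_k\le\Pi_k-\Pi_{k+1}\le\kappa(a_k+e_k)\le\kappa\Pi_k,\tag{14a}$$
$$\varepsilon_k\ge-C/N^2,\qquad D_k+\varepsilon_k\Pi_k\le C\big(N^{-1}+|\varepsilon_k|^{1/2}+|\varepsilon_k|\big)|x_k|^2,\tag{14b}$$
$$D_{k+1}+\varepsilon_{k+1}\Delta_k\le D_k-\gamma|x_{N|k}|^2,\tag{14c}$$
where $\Delta_k:=\Pi_{k+1}-J_a(x_{k+1},\bar{\mathbf u}_{k+1})\in[(1-\kappa)a_k,\ a_k+e_k]$. Moreover,
$$D_k/\Pi_k+|\varepsilon_k|\le C(T_k^{-2}+N^{-2})\quad\text{if }T_k\text{ exceeds a fixed constant},\tag{14d}$$
$$\Pi_k\le CN^3|x_{N|k}|^2\quad\text{if }T_k\ge N.\tag{14e}$$

**Proof. Part 1.** Any $x$ can be steered to $0$ in $j\ge n$ steps with $|w_i|\le C|x|/j$ and $|x_i|\le C|x|$. To do so, split $x$ into $\lfloor j/n\rfloor$ equal parts and cancel the free response of one part in each block of $n$ steps. Remaining at $0$ afterwards gives
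$$J_d\le C|x|^2/j,\qquad J_a\le Cj|x|^2.\tag{15}$$

Next take a unit vector with $s=0$ and $j=\lfloor N/3\rfloor$. Its free response minus its steering trajectory leads from $0$ to another such vector. Let that vector move freely for $j$ steps and then steer it to $0$. This trajectory from $0$ has $J_d\le C/N$ and $J_a\ge N/C$. Hence $J_d+\varepsilon J_a$ can be bounded below only if $\varepsilon\ge-C/N^2$.

Under strict feasibility, the trust-region theorem now gives $\mu_k\ge\mu^*-C/N^2>0$, so (2b) is active. Otherwise the feasible set is a single point, and (2b) is again active. The bounds in (14a) and on $\Delta_k$ follow from (3). At time $k+1$, the sequence $\bar{\mathbf u}_{k+1}$ is strictly feasible if $a_k>0$, and the zero sequence is if $a_k=0$.

**Part 2.** Comparing $\mathbf u_k^*$ with (15) for $j=\min\{N,\max\{n,\lceil|\varepsilon_k|^{-1/2}\rceil\}\}$ gives (14b). Comparing $\mathbf u_{k+1}^*$ with $\bar{\mathbf u}_{k+1}$ and using (13) gives (14c).

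For (14d), divide (14b) by $\Pi_k$. The claim is immediate if $\varepsilon_k\le0$. Otherwise use $C\sqrt{\varepsilon_k}/T_k\le\varepsilon_k/4+C^2/T_k^2$ and $C/T_k\le1/4$.

**Part 3.** Let $T_k\ge N$, so that $|\varepsilon_k|\le C/N^2$, and drop $k$ from the prediction indices. Since $\|F\|\le1$, stationarity in $w_i$ gives
$$|w_i|\le C|x_N|+CN^{-2}\sum_{j=i}^{N-1}(|x_j|+|w_j|)\le C\beta+CN^{-2}\sum_{j=i}^{N-1}|y_j|,$$
where $\beta=|x_N|+N^{-2}\sum_{j<N}(|s_j|+|w_j|)$. Since $\Omega$ is orthogonal,
$$|y_i|\le|y_N|+C\sum_{j\ge i}|w_j|\le CN\beta+CN^{-1}\sum_{j=i}^{N-1}|y_j|.$$
Gronwall's inequality yields $|y_i|\le CN\beta$. Consequently $|w_i|\le C\beta$ and $|s_i|\le\|S\|^i|x_0|+C\beta$. Substituting these bounds into $\beta$ gives $\beta\le C(|x_N|+N^{-2}|x_0|)$ for large $N$. Therefore $\Pi_k=J_a\le C(N^3|x_N|^2+|x_0|^2)$. The last term is absorbed because $|x_0|^2\le\Pi_k/N$. $\square$

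### 3.2 Long-horizon Limits

Write $|x|^2_{X_j(\varepsilon)}$ for the minimum of $J_d+\varepsilon J_a$ over horizon $j$. Then $X_0=P_f+\varepsilon\lambda V_0$ and $X_{j+1}=\mathcal R(X_j)$, where
$$|x|^2_{\mathcal R(X)}=\min_w\{|w|^2+\varepsilon\ell_a+|Fx+Gw|_X^2\}.$$
We call $\mathcal R(X)$ defined when this problem is strictly convex. If $\mathcal R(Z)$ is defined and $X\succeq Z$, then $\mathcal R(X)$ is defined and $\mathcal R(X)\succeq\mathcal R(Z)$. For $X=O(h)$ and $\varepsilon=O(h^2)$, completing the square gives the minimizer and the value
$$w=-G^TXFx+O(h^2|x|),\qquad\mathcal R(X)=F^TXF+\varepsilon Q-F^TXGG^TXF+O(h^3).\tag{16}$$

**Lemma 4.** Let $h\downarrow0$, $hN\to\nu\in(0,\infty]$ and $\varepsilon/h^2\to\sigma>-\pi^2/\nu^2$. Then $J_d+\varepsilon J_a$ is eventually strictly convex, and its minimizer $\mathbf u^\varepsilon$ satisfies
$$X_N(\varepsilon)/h\to\phi_\nu(\sigma)E,\qquad hJ_a(x,\mathbf u^\varepsilon)=\phi_\nu'(\sigma)|y|^2+o(1)|x|^2.\tag{17}$$

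**Proof. Part 1.** We construct comparison sequences. The matrix $H=\sum_{j\ge0}(F^T)^j(I-E)F^j$ serves as $\tilde I$ in (11). It satisfies $H\succeq I-E$ and, by Young's inequality,
$$|Fx+Gw|_H^2\le\rho|x|_H^2+C|w|^2\quad\text{for some }\rho\in(0,1).\tag{18}$$
Fix $\delta>0$ and a sign. Let $\varphi$ solve $\dot\varphi=\sigma\pm\delta-\varphi^2$ on a compact interval starting at $0$, and put
$$Z_j=h\varphi(jh)E+h^2\big(\sigma\tilde Q-\varphi(jh)^2\tilde\Gamma\pm\delta H\big).$$
By (11) and (16), uniformly on this interval,
$$\mathcal R(Z_j)=Z_j+h^2(\sigma\pm\delta-\varphi^2)E\mp h^2\delta I+o(h^2)=Z_{j+1}\mp h^2\delta I+o(h^2).$$
For a fixed $\beta\ge0$, let $Z_j^\pm=Z_j\pm h\beta\rho^jH$. By (18), the added term is carried to the next index at the price of changing the weight of $|w|^2$ by $O(h)$. This changes (16) by $O(h^3)$. Thus, for small $h$,
$$\mathcal R(Z_j^+)\preceq Z_{j+1}^+,\qquad\mathcal R(Z_j^-)\succeq Z_{j+1}^-.$$

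**Part 2.** Let $\nu<\infty$ and take $\delta,t_0>0$ small. For the lower bound, use $\varphi(t)=\phi_{t+t_0}(\sigma-\delta)$. Since $Z_0^-=O(h)$ and $P_f\succ0$, induction shows that all $X_j$ with $j\le N$ are defined and that $X_N\succeq Z_N^-$.

For the upper bound, put $j_0=\lceil t_0/h\rceil$. By (15), $X_{j_0}\preceq h\beta_0I$ for some $\beta_0$ independent of $h$. Take $\beta=\beta_0+1$ and $\varphi(t)=\phi_{t+t_1}(\sigma+\delta)$, with $t_1\in(0,t_0]$ so small that $\varphi(0)\ge\beta$. Then $X_{j_0}\preceq Z_0^+$, and hence $X_N\preceq Z^+_{N-j_0}$. Letting $h\to0$ and then $\delta,t_0\to0$ proves the first limit.

If $\nu=\infty$, then $\sigma>0$, and (15) gives $0\preceq X_j\preceq h\beta_0I$ for all $j\ge1/h$. Start both comparisons at $j_0=N-\lceil L/h\rceil$ with $\beta=\beta_0+1$. Use $\varphi(0)=\beta$ for the upper one and $\varphi(0)=-\frac12\sqrt{\sigma-\delta}$ for the lower one. These solutions tend to $\sqrt{\sigma\pm\delta}$. Let $h\to0$, $L\to\infty$ and $\delta\to0$, in this order.

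**Part 3.** Along any convergent sequence of states, the concave functions $\varsigma\mapsto h^{-1}|x|^2_{X_N(h^2\varsigma)}$ converge to $\phi_\nu(\varsigma)|y|^2$ near $\sigma$. The number $hJ_a(x,\mathbf u^\varepsilon)$ is a supergradient at $\varepsilon/h^2$. Since the limit is differentiable, these supergradients converge to its derivative. $\square$

The next lemma describes the closed loop in the slow time $t=kh$ by the equations
$$\dot b=-2\phi_\nu(\sigma)b,\qquad\dot p=-\kappa b,\qquad\phi_\nu'(\sigma)=\tau:=p/b.\tag{19}$$
They contain no plant data, and they imply
$$\dot\tau=(\phi^2)'(\nu^2\sigma)-\kappa\quad(\nu<\infty),\qquad\dot\tau=1-\kappa\quad(\nu=\infty).\tag{20}$$
By Lemma 1, $\dot\tau<1$ always and $\dot\tau>0$ for small $\tau$. Positive solutions therefore exist for all $t\ge0$.

**Lemma 5.** Consider closed loops of the model with $h\downarrow0$, $hN\to\nu\in(0,\infty]$, bounded $x_0$, and $(|y_0|^2,h\Pi_0)\to(b(0),p(0))\in(0,\infty)^2$. For $k=\lfloor t/h\rfloor$, locally uniformly in $t\ge0$,
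$$(|y_k|^2,\ h\Pi_k,\ \varepsilon_k/h^2)\to(b,p,\sigma)(t),$$
$$h\sum_{j<k}a_j\to\int_0^tb,\qquad h^{-1}\sum_{j<k}|w_j|^2\to\int_0^t\phi_\nu(\sigma)^2b.$$
Also, $s_k\to0$ locally uniformly in $t>0$. For filter (3b), the same holds with variable horizons $N_k=\lceil\nu(kh)/h\rceil$, where $\nu(\cdot)$ is positive and Lipschitz.

**Proof.** We argue while $(|y_k|^2,h\Pi_k)$ remains in a compact neighborhood of the solution within $(0,\infty)^2$, and $|s_k|\le|s_0|+1$. The FHOCP is then strictly feasible by (15).

Define $\hat\sigma_k$ by $\phi_\nu'(\hat\sigma_k)=h\Pi_k/|y_k|^2$, and put $g_k=\phi_\nu(\hat\sigma_k)$. By (17), for every small fixed $\delta>0$ and small $h$,
$$J_a\big(x_k,\mathbf u^{h^2(\hat\sigma_k-\delta)}\big)>\Pi_k>J_a\big(x_k,\mathbf u^{h^2(\hat\sigma_k+\delta)}\big).$$
The value of $J_a$ at a minimizer of $J_d+\varepsilon J_a$ is nonincreasing in $\varepsilon$. Hence $\varepsilon_k=h^2(\hat\sigma_k+o(1))$. The error is uniform because Lemma 4 holds along arbitrary sequences.

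Now (16) and (17) give $w_k=-hg_kG^TEFx_k+o(h)$ and $e_k\le CD_k=O(h)$. Therefore $|s_{k+1}|\le\|S\||s_k|+O(h)$, and
$$|y_{k+1}|^2-|y_k|^2=-2hg_k|x_k|_\Gamma^2+o(h),\qquad\Pi_{k+1}-\Pi_k=-\kappa|x_k|_Q^2+o(1),$$
$$a_k=|x_k|_Q^2+o(1),\qquad|w_k|^2=h^2g_k^2|x_k|_\Gamma^2+o(h^2).$$
For $X=Q$ or $\Gamma$, identity (11) gives
$$|x_k|_X^2=|y_k|^2+|x_k|_{\tilde X}^2-|x_{k+1}|_{\tilde X}^2+O(h).$$
The increments of $g_k$ are $O(h)$, also for the variable horizons. After multiplication by $h$, summation by parts over $O(1/h)$ steps thus replaces $|x_k|_X^2$ by $|y_k|^2$ with total error $O(h)$, under any of the weights $1,g_k,g_k^2$.

So the integral form of (19) holds up to $o(1)$. Gronwall's inequality proves the convergence and shows that the neighborhood is not left. $\square$

## 4 THEORETICAL PROPERTIES OF THE FILTERED EMPC

We first show that every closed loop of the model reaches the range where Lemma 5 applies with $h=1/N$. The conclusions are then transferred to system (1). Call a state *aligned* if $|y|\ge|x|/2$.

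**Lemma 6.** There are $\delta,R,C>0$ such that, for large $N$, every closed loop of the model has a time $k\le CN$ at which
$$x_k\text{ is aligned},\qquad\delta N\le T_k\le RN.\tag{21}$$

**Proof.** Parts 1–3 treat bounded, intermediate and large values of $T_k$, and Part 4 combines them.

**Part 1.** We claim that for every $\bar T$ there is $k_1$ such that, for $N\ge k_1$, every closed loop has $T_k>\bar T$ for some $k\le k_1$.

Otherwise there is a *stalled* sequence of closed loops, meaning that $N\to\infty$ and that $T_k\le\bar T$ holds eventually for each fixed $k$. Normalize $\Pi_0=1$. Then $(1-\kappa)^k\le\Pi_k\le1$. Also, $\Delta_k/\Pi_k$ is bounded away from zero, so (14c) bounds $\varepsilon_k$ for $k\ge1$. Pass to a subsequence along which $x_k,w_k,\Pi_k,\varepsilon_k$ converge for every $k\ge1$.

By a diagonal argument, choose such a sequence with the least possible value $\varepsilon^\circ\ge0$ of $\lim\varepsilon_1$. Shifting time gives another stalled sequence, so $\lim\varepsilon_2\ge\varepsilon^\circ$.

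**Case 1: $\varepsilon^\circ=0$.** By (14b), $D_1\to0$. By (14c), $D_k\to0$ for all $k\ge1$. In the limit, both the closed loop and the prediction made at time $1$ follow $x_{k+1}=Fx_k$. Hence $\sum_{k\ge1}|x_k|_Q^2\le\Pi_1$, while $\Pi_{k+1}=\Pi_k-\kappa|x_k|_Q^2$. Thus $x_k\to0$ and $\Pi_k\ge(1-\kappa)\Pi_1>0$. This contradicts $T_k\le\bar T$.

**Case 2: $\varepsilon^\circ>0$.** For $\varepsilon>0$, appending $K_0$ does not increase $J_d+\varepsilon J_a$, so $X_j(\varepsilon)$ decreases to a limit $X_\infty(\varepsilon)\succeq0$. By concavity, the convergence is locally uniform in $\varepsilon$.

Put $\mathcal L=J_d+\varepsilon_1J_a$ at the state $x_2$, and $J=J_a(x_2,\mathbf u^{\varepsilon_1})$. Since $J_d\ge0$ and $\sqrt{J_a}$ is a norm,
$$\mathcal L(\mathbf u)-\min\mathcal L\ge\varepsilon_1J_a(0,\mathbf u-\mathbf u^{\varepsilon_1})\ge\varepsilon_1\big(\sqrt{J_a(x_2,\mathbf u)}-\sqrt J\big)^2.\tag{22}$$
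The tail of $\mathbf u_1^*$ is optimal for horizon $N-1$. Hence $\mathcal L(\bar{\mathbf u}_2)\le|x_2|^2_{X_{N-1}(\varepsilon_1)}=\min\mathcal L+o(1)$. By (22), $\Pi_2-J=\Delta_1+o(1)$, which stays above a positive constant. Since $\mathbf u_2^*$ minimizes $J_d+\varepsilon_2J_a$, (22) also gives
$$\varepsilon_1(\sqrt{\Pi_2}-\sqrt J)^2\le(\varepsilon_1-\varepsilon_2)(\Pi_2-J).$$
Therefore $\lim\varepsilon_2<\varepsilon^\circ$, a contradiction.

**Part 2.** If $x$ is not aligned, then $|Fx|^2\le\frac14(1+3\|S\|^2)|x|^2$. For large $T_k$, (14d) gives $|w_k|^2\le D_k\le C(T_k^{-1}+T_kN^{-2})|x_k|^2$. Moreover, $\Pi_k-\Pi_{k+1}\le C(|x_k|^2+D_k)$. So there are $\vartheta>1$ and $\bar T$ such that, for large $N$,
$$x_k\text{ not aligned and }\bar T\le T_k\le N^{3/2}\ \Longrightarrow\ T_{k+1}\ge\vartheta T_k.\tag{23}$$
Take $\vartheta<2-\kappa$. After increasing $\bar T$, there is $\delta>0$ with
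$$x_k\text{ aligned and }\bar T\le T_k\le\delta N\ \Longrightarrow\ T_{k+\lfloor T_k\rfloor}\ge\vartheta T_k.\tag{24}$$
Otherwise there would be counterexamples with $h=1/T_k\to0$ and $hN\to\infty$. Normalize $|x_k|=1$ and apply Lemma 5 to a subsequence. It gives $hT_{k+\lfloor1/h\rfloor}\to\tau(0)+1-\kappa\ge2-\kappa$, a contradiction.

**Part 3.** Suppose $T_k>R_0N$ with $R_0\ge1$. By (14d), $\Theta_k:=D_k/\Pi_k\le C/N^2$ and $a_k\le C\Pi_k((R_0N)^{-1}+N^{-2})$. Combining (14a)–(14c) with (14e) gives
$$D_{k+1}-\Theta_k\Pi_{k+1}\le-\gamma|x_{N|k}|^2+CN^{-2}(a_k+e_k)\le-\frac{\Pi_k}{CN^3},$$
provided $R_0$ and $N$ are large. Thus $\Theta_{k+1}\le\Theta_k-1/(CN^3)$. Since $\Theta\ge0$, the inequality $T_k>R_0N$ persists for at most $CN$ steps.

**Part 4.** By Parts 1 and 2, $T_k$ exceeds $\delta N$ within $CN$ steps, because the waiting times are bounded by a geometric series. By (23), a bounded number of further steps leads either to an aligned state with $\delta N\le T_k\le R_0N$ or to $T_k>R_0N$.

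In the latter case, Part 3 gives a time $k\le CN$ with $T_k>R_0N\ge T_{k+1}$. At this time $|w_k|\le C\sqrt{\Pi_k}/N$ and $\Pi_{k+1}\ge(1-C/N)\Pi_k$. Therefore
$$(R_0N)^{-1/2}\le T_{k+1}^{-1/2}\le(1+C/N)\big(T_k^{-1/2}+C/N\big).$$
So $T_k\le2R_0N$ for large $N$. Since $T_{k+1}<T_k$, (23) shows that $x_k$ is aligned. Take $R=2R_0$. $\square$

We now state the main results for the nonlinear system and general $c$.

**Theorem 1.** Suppose Assumptions 1–3 hold. Let $\kappa\in(0,1)$ and $\eta>0$. There are $N_\eta,C_\eta$ and, for each $N\ge N_\eta$, a level $\bar\Pi=\bar\Pi(N,\eta)>0$ with the following property. Every closed loop of (1)–(3) with $\Pi_0\le\bar\Pi$ satisfies $0<\Pi_k\to0$. For all $k\ge C_\eta N$, constraint (2b) is active with a unique multiplier, and
$$\Big|\mu_k-\mu^*-\frac{c\,\sigma_\kappa}{N^2}\Big|\le\frac\eta{N^2},\tag{25a}$$
$$\Big|\ln\frac{\Pi_k}{\Pi_{k+N}}-r(\kappa)\Big|\le\eta,\qquad C^{-1}\Pi_k\le N|x_k|^2\le C\Pi_k.\tag{25b}$$
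For the model, $\Pi_0$ is unrestricted.

**Proof. Part 1.** Consider the model and write $r=r(\kappa)$. For $\nu=1$, Lemma 1 shows that the right side of (20) decreases strictly in $\tau$. It vanishes at $\tau=\phi'(\sigma_\kappa)=\kappa/r$, so this point attracts compact subsets of $(0,\infty)$ uniformly. Enlarge the interval in (21) so that $\delta<\kappa/r<R$.

With all sums over $k\le j<k+N$, consider the vector
$$\Big(N^2\varepsilon_k,\ \ \ln\frac{\Pi_k}{\Pi_{k+N}},\ \ \frac{N|y_k|^2}{\Pi_k},\ \ \frac{N|s_k|^2}{\Pi_k},\ \ \frac{\kappa\sum a_j}{\Pi_k-\Pi_{k+N}},\ \ \frac{N^2\sum|w_j|^2}{\sum a_j}\Big).\tag{26}$$
We may take $\eta$ small. Apply Lemma 5 with $h=1/N$ to the compact set of normalized pairs $(x,h\Pi)$ satisfying (21). It gives an integer $L\geq1$ such that, for large $N$, if (21) holds at time $k'$, then (26) is within $\eta/2$ of
$$(\sigma_\kappa,\ r,\ r/\kappa,\ 0,\ 1,\ r^2/4)\tag{27}$$
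for $k'+LN\le k\le k'+2LN$. In particular, (21) holds again at $k'+LN$. By induction and Lemma 6, the estimate holds for all $k\ge k_0=C_\eta N$, for some integer $C_\eta$.

**Part 2.** For the nonlinear system, define $y_k,s_k,w_k,a_k$ by the same linear and quadratic formulas. Fix $N$, take any sequence of closed loops with $\Pi_0\to0$, and divide states and inputs by $\sqrt{\Pi_0}$ and costs by $\Pi_0$.

By (2b), the scaled feasible predictions are bounded, and the constraints $\mathbf X,\mathbf U$ are eventually inactive. The scaled $J_e,J_a$ converge to those of the model in $C^1$ on bounded sets. Along a subsequence, all predictions and filter values up to time $k_0+N$ converge, and the choices of rule in (3) are constant.

Each limit prediction solves the model FHOCP. Indeed, the limit feasible set is either a single point or the closure of its strictly feasible points, and each strictly feasible point is eventually feasible along the sequence. The limit is therefore the initial part of a closed loop of the model.

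At time $k_0$, this limit has $\nabla_{\mathbf u}J_a\ne0$ and a positive multiplier. So (2b) is eventually active along the sequence, with a unique multiplier that converges to the model's multiplier. Hence (26) at time $k_0$ converges as well.

It follows that there is $\bar\Pi>0$ such that $\Pi_0\le\bar\Pi$ implies $\Pi_1>0$ and places (26) within $\eta$ of (27) at time $k_0$. Since $\Pi_k$ is nonincreasing, this applies to every time shift. This proves (25), and hence $\Pi_k\to0$. $\square$

**Remark 1.** By a time shift, (25) eventually holds along every first-mode run with a constant horizon $N\ge N_\eta$ and $0<\Pi_k\to0$, wherever it starts. The condition $\Pi_k\to0$ is part of the definition of a convergence filter in [1].

For the economic result, put
$$\Lambda_k=\sum_{j\ge k}L_a(x_j,u_j),\qquad\mathcal E_k=\sum_{j\ge k}L_e(x_j,u_j).$$

**Theorem 2.** Under the conditions of Theorem 1, the constants can be chosen so that, for all $k\ge C_\eta N$,
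$$\Big|\frac{\kappa\Lambda_k}{\Pi_k}-1\Big|\le\eta,\qquad\Big|\mathcal E_k-|x_k|_P^2+\Big(\mu^*-\frac{c\,r(\kappa)^2}{4N^2}\Big)\Lambda_k\Big|\le\frac{\eta\Lambda_k}{N^2}.\tag{28}$$
Moreover, every infinite trajectory of (1) that starts at $x_k$ and satisfies $\sum L_a\le\Lambda_k$ has
$$\sum L_e\ge\mathcal E_k-\eta\Lambda_k/N^2.\tag{29}$$

**Proof.** Use (26) with a smaller tolerance $\eta'$, and write $\approx$ for equality up to a factor that tends to $1$ as $\eta'\to0$. Taking $\bar\Pi$ small and summing over consecutive windows gives
$$\kappa\Lambda_k\approx\Pi_k,\qquad\sum_{j\ge k}|w_j|^2\approx\frac{r^2\Lambda_k}{4N^2},\qquad N|y_k|^2\approx r\Lambda_k.\tag{30}$$
Identity (10a) holds for $f,L_e,L_a$ with a remainder $o(L_a)$ at the origin. Reduce $\bar\Pi$ until this remainder is at most $\eta'L_a/N^2$ in absolute value. Summation then proves (28).

Next put $\varepsilon=r^2/(4N^2)$. Passing to the limit in the Riccati recursion and using (10a) gives
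$$\ell_e+(\mu^*+\varepsilon)\ell_a\ge|x|^2_{P+X_\infty(\varepsilon)}-|Ax+Bu|^2_{P+X_\infty(\varepsilon)}.$$
A competing trajectory stays within $C\sqrt{\bar\Pi}$ of the origin and tends to it. After reducing $\bar\Pi$ again, summation gives
$$\sum L_e\ge|x_k|_P^2+|x_k|^2_{X_\infty(\varepsilon)}-(\mu^*+\varepsilon+\eta'/N^2)\Lambda_k.$$
Apply Lemma 4 with $h=1/N$ and horizons $j$ so large that $j/N\to\infty$ and $N\|X_j-X_\infty\|\to0$. It yields $NX_\infty(\varepsilon)\to(r/2)E$. By (25b) and (30), $|x_k|^2_{X_\infty(\varepsilon)}\approx2\varepsilon\Lambda_k$. The lower bound therefore agrees with the value in (28) up to an arbitrarily small multiple of $\Lambda_k/N^2$. $\square$

## 5 DISCUSSION ON PARAMETER DESIGN AND EXTENSIONS

Theorems 1 and 2 turn the tuning of $N$ and $\kappa$ into formulas. Asymptotically, the filter decays at the rate $\varrho=r(\kappa)/N$ per step, and the remaining profit is $\mu^*\Pi_k/\kappa$. Apart from the storage term, convergence costs $c\varrho^2/4$ per unit of stabilizing cost. By (29), no other controller or horizon schedule reduces this loss to leading order with the same $\Lambda_k$.

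Table 1 lists values of (9). Expanding (8) gives $r(\kappa)\sim2\kappa$ as $\kappa\to0$ and $r(\kappa)\sim\ln\frac1{1-\kappa}$ as $\kappa\to1$. Raising $\kappa$ toward $1$ therefore increases the speed only logarithmically.

**Table 1.** Multiplier offset and decay per horizon.

| $\sigma_\kappa$ | $-2$ | $-1$ | $0$ | $1$ | $4$ | $9$ |
|---|---|---|---|---|---|---|
| $\kappa$ | 0.204 | 0.495 | 2/3 | 0.773 | 0.918 | 0.980 |
| $r(\kappa)$ | 0.447 | 1.284 | 2 | 2.626 | 4.149 | 6.030 |

**Variable and very long horizons:** A quantitative analysis of varying horizons is left open in [1]. For the model with filter (3b), Lemma 5 and (10a) supply one for slowly varying long horizons. Lemma 5 also describes the transient when the horizon is much longer than $\Pi_0/|y_0|^2$. For $\nu=\infty$, equations (19) give the power law
$$p(t)=p(0)\Big(1+\frac{(1-\kappa)t}{\tau(0)}\Big)^{-\kappa/(1-\kappa)}.$$

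**The first filter:** This filter of [1] replaces $J_a(x_{k+1},\bar{\mathbf u}_{k+1})$ in (3a) by the minimum of $J_a(x_{k+1},\cdot)$. In the model, that minimum is at most $\min\{\Pi_k-a_k,Ca_k\}$. Hence $\Pi_{k+1}\le(1-\kappa/(1+C))\Pi_k$ for every $N$, and the law (25b) does not apply.

**Role of the gradient correction:** Assumption 1(c) cannot be dropped. If $\zeta\ne0$ and $N\ge n$, controllability gives $\nabla_{\mathbf u}J_e(0,0)\ne0$, whereas $\nabla_{\mathbf u}J_a=O(\sqrt{\Pi_k})$ on the feasible set. The multiplier then diverges as $\Pi_k\to0$.

## 6 ILLUSTRATIVE EXAMPLE

Take $x^+=u$, $L_e=xu$, $L_a=(x^2+u^2)/2$, $V=x^2/2$, $K=0$ and $\lambda>1$. The origin is the unique optimal steady state, but alternating signs are profitable. Here $Y(\omega)=-\cos\omega$, so $\mu^*=1$, $\theta=\pi$ and $c=1/2$. All three assumptions hold.

Put $L=N+1/\lambda$. The prediction $x_{i|k}=(-1)^i(1-i/L)x_k$ minimizes
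$$J_e+J_a=\tfrac12\sum_{i<N}(x_{i|k}+x_{i+1|k})^2+\tfrac\lambda2x_{N|k}^2.$$
It therefore solves the FHOCP with $\mu_k=\mu^*$ whenever
$$\frac{\Pi_k}{x_k^2}=T:=\frac1{L^2}\Big(\frac{L^3-\lambda^{-3}}3+\frac N6+\frac1{2\lambda}\Big).$$
Filter (3b) preserves this ratio exactly when $\kappa=2T(2L-1)/(L^2+(L-1)^2)$. In that case $\ln(\Pi_k/\Pi_{k+N})=-2N\ln(1-1/L)$. Table 2 evaluates these exact formulas. Their limits agree with $\sigma_{2/3}=0$ and $r(2/3)=2$.

**Table 2.** Exact closed loops with $\mu_k=\mu^*$ and $\lambda=5$.

| $N$ | 10 | 20 | 57 | 200 | $\infty$ |
|---|---|---|---|---|---|
| $\kappa$ | 0.703 | 0.684 | 0.673 | 0.668 | 2/3 |
| $\ln(\Pi_k/\Pi_{k+N})$ | 2.064 | 2.031 | 2.011 | 2.003 | 2 |

The example also shows that some lower bound on $\lambda$ is needed. Adding $\beta(x^2-u^2)$ to $L_e$ leaves $Y$ unchanged. However, convexity of $J_e+\mu_kJ_a$ in the last input requires $\mu_k\ge2\beta/(1+\lambda)$. Thus (25a) fails for long horizons when $\lambda<2\beta-1$.

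## 7 CONCLUSION

Under Assumptions 1–3, the second and third convergence filters tune their multiplier to the dissipativity threshold as the horizon grows. They converge at the plant-independent rate $r(\kappa)/N$, and they collect the available profit to second order in $1/N$. For nonlinear plants these statements are local, and the proof gives no explicit values of $N_\eta$ or $\bar\Pi$. The endpoint $\kappa=1$, active steady-state constraints, and degenerate or multiple most profitable frequencies are not covered.
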